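# Calibration without Ground Truth: A Proof by Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong, Song, Wang and Wu showed that a calibrated reference can be used to improve a primary predictor without labels exactly when the two are not mutually calibrated, and they determined the worst-case gain of a Bregman projection. We give a short, self-contained proof of their full theorem that uses no Bregman geometry. We mix the least favorable ground truth with an arbitrary one and score the posterior of the mixture against both. Properness then gives the bound in one line, up to a passage to the limit. The mixing device comes from Topsøe's work on maximum entropy. The same proof covers log loss when compatible posteriors reach the boundary of the simplex.

## 1 Introduction

An accurate model may report unreliable probabilities, and the labels needed to correct them may be unavailable. Kong et al. (2026) correct such a **primary** predictor by comparing its reports with those of a calibrated **reference**. They collect the posteriors that are compatible with the reference and project the primary predictor onto this set. Their main result (Theorem 3.3 in their paper) says that the projection lowers the expected loss by at least the projection distance $\delta$, whatever the ground truth. The distance is positive exactly when no single ground truth calibrates both predictors.

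Their proof applies the generalized Pythagorean inequality in a space of transformations. Can the guarantee be read directly from the definition of a proper loss? We show that it can, and their running example already displays the mechanism.

**Example 1.1 (Mixing Two Ground Truths).** The outcome is binary and the loss is $(q-y)^2$.

- The primary predictor reports $0.1$ and $0.7$ on two equally likely groups.
- The calibrated reference always reports $0.5$.

The true rates in the two groups must be $(x,1-x)$ for some $x\in[0,1]$. The projection is $(0.2,0.8)$, and $\delta=0.01$.

Let $P^*$ be the ground truth with $x=0.2$ and let $P$ be the one with $x=0.5$. The mixture $\frac23P^*+\frac13P$ has rates $(0.3,0.7)$. Reporting these rates gains at least $\delta$ under the mixture, because $\delta$ is the least that reporting the true rates ever gains. It gains at most $\delta$ under $P^*$, where no report gains more. Gains average, so it must gain at least $\delta$ under $P$. (The three gains are $0.02$, $0$ and $0.06$.) This reasoning works for any positive weight on $P$. As that weight vanishes, the reported rates tend to the projection.

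### 1.1 Our Contributions

**A Simpler Proof.** We prove every assertion of the theorem under its original hypotheses (Theorem 3.3). The original proof has four components:

1. a Bregman divergence on the space of transformations;
2. the geometry of the reference-compatible set;
3. a formula for the gain as a difference of two divergences;
4. the Pythagorean inequality, derived from a variational inequality and the three-point identity.

We dispense with the first, third and fourth. From the second we keep only the fact that the admissible ground truths form a nonempty polytope. No minimax or separation theorem takes their place. A derivative appears only in checking that the original hypothesis makes the loss continuous along segments, which for the Brier and log losses is evident.

**Wider Scope.** The argument needs no finite gradients. It therefore applies to log loss with no restriction on the compatible set (Corollary 3.4).

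### 1.2 Related Work

**Mutual Calibration.** The model, the algorithm and the theorem are due to Kong et al. (2026). Their Appendix D also views the gain as the payoff of a game, which they solve for elicitable properties using Sion's minimax theorem. Our arguments for tightness and for the impossibility direction are condensed versions of theirs. What we replace is the proof of the uniform lower bound. Kato (2026) uses linear programming duality to obtain label-free bounds on calibration error, with mutual calibration as a special case.

**Maximum Entropy and Robust Bayes.** The mixing device is not ours. Perturbing an entropy maximizer by a mixture and passing to the limit belongs to the game-theoretic treatment of log loss by Topsøe (1979), who later developed an abstract version of that theory (Topsøe, 2017). Minty (1962) takes a similar limit along segments for monotone operators. Grünwald and Dawid (2004) treat general losses and relate saddle points to Pythagorean inequalities. Our contribution is to run the device on joint laws of reports and outcomes, where it yields the calibration theorem directly. We invoke no theorem from these papers.

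**Domination under Proper Scoring Rules.** Predd et al. (2009) prove that incoherent forecasts are dominated, also through Bregman projection and the Pythagorean inequality. Pruss (2021) determines how much continuity such domination results require.

## 2 Problem Formulation

**Setup.** The outcome $Y$ lies in a finite set $\mathcal Y$. The reference $Q_0$ and the primary predictor $Q_1$ take finitely many values in $\Delta(\mathcal Y)$, and their joint law $\mathcal D$ is known. Let $\mathcal Q_1$ be the support of $Q_1$, and write $\mu(q)=\Pr(Q_1=q)>0$ for $q\in\mathcal Q_1$.

An *extension* is a law $P$ of $(Q_0,Q_1,Y)$ with report marginal $\mathcal D$. It is *admissible* if it calibrates the reference:
$$
P(Q_0=q,\,Y=y)=q(y)\,\mathcal D(Q_0=q)\qquad\text{for all }q,y.
$$
Let $\mathcal P$ be the set of admissible extensions. The *posterior map* $\eta_P:\mathcal Q_1\to\Delta(\mathcal Y)$ is
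$$
\eta_P(q)(y)=P(Q_1=q,\,Y=y)/\mu(q).
$$
It is linear in $P$, since $\mu$ is fixed.

**Losses.** For a loss $\ell$, write
$$
L(p,q)=\mathbb E_{Y\sim p}[\ell(q,Y)],\qquad G(p)=-L(p,p),\qquad D_\ell(p,q)=L(p,q)-L(p,p).
$$
The loss is *strictly proper* if $L(p,p)<L(p,q)$ whenever $q\neq p$. We work under the regularity hypothesis of Kong et al.

**Assumption 2.1 (Differentiable Generator).** The loss is strictly proper. There is a convex set $K\subseteq\Delta(\mathcal Y)$, containing $\mathcal Q_1$ and every $\eta_P(q)$ with $P\in\mathcal P$, on which the convex function $G$ is differentiable with finite gradients and generates the loss:
$$
\ell(q,y)=-G(q)-\langle\nabla G(q),\mathbf e_y-q\rangle\qquad(q\in K,\ y\in\mathcal Y).\tag{1}
$$

Here $\mathbf e_y$ is the point mass at $y$. Equation (1) spells out their convention that $D_\ell$ is the Bregman divergence of $G$. Outside $K$ the loss may equal $+\infty$, with $0\cdot\infty=0$.

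**Problem Statement.** We seek a transformation $h:\mathcal Q_1\to\Delta(\mathcal Y)$ that lowers the loss under every admissible extension. Its *gain* is
$$
\operatorname{Gain}(h;P)=\mathbb E_P\big[\ell(Q_1,Y)-\ell(h(Q_1),Y)\big].
$$
The gain is linear in $P$, and it vanishes for the identity map $\operatorname{id}$.

**Definition 2.2 (Strictly Improving Transformation).** A transformation $h$ is *strictly improving* if $\operatorname{Gain}(h;P)\ge0$ for all $P\in\mathcal P$, with strict inequality for at least one.

## 3 Solution and Theoretical Guarantees

### 3.1 Mutual Calibration and the Projection

**Definition 3.1 (Mutual Calibration).** The predictors are *mutually calibrated* if some extension calibrates both, that is, if $\eta_P=\operatorname{id}$ for some $P\in\mathcal P$.

The *reference-compatible set* is $\mathcal H_{\mathrm{comp}}=\{\eta_P:P\in\mathcal P\}$. The algorithm of Kong et al. returns a minimizer $h^*$ in
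$$
\delta=\min_{h\in\mathcal H_{\mathrm{comp}}}\Phi(h),\qquad \Phi(h)=\mathbb E\big[D_\ell(h(Q_1),Q_1)\big].\tag{2}
$$

### 3.2 Theoretical Guarantees

Differentiability enters only through the following consequence.

**Observation 3.2.** *Under Assumption 2.1, $G$ is continuous on $K$, and for all $p,q\in K$,*
$$
L\big(p,(1-t)q+tp\big)\to L(p,q)\qquad\text{as }t\downarrow0.
$$

**Theorem 3.3 (Kong et al., 2026).** *Under Assumption 2.1, the minimum in (2) is attained. For any minimizer $h^*$:*

1. *$\operatorname{Gain}(h^*;P)\ge\delta$ for every admissible extension $P$.*
2. *Equality holds for some admissible extension, so the worst-case gain equals $\delta$.*
3. *$\delta>0$ if and only if the predictors are not mutually calibrated.*
4. *A strictly improving transformation exists if and only if the predictors are not mutually calibrated.*

The proof rests on one fact: under any extension, the posterior map is the unique transformation of largest gain. Applied to an extension whose posterior map is $h^*$, this fact gives tightness and drives the mixing argument of Example 1.1. Applied to a witness of mutual calibration, it rules out improvement. Appendix A contains the complete proof.

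### 3.3 Extension to Log Loss on the Boundary

For log loss, Assumption 2.1 requires every compatible posterior to have full support. This already fails in Example 1.1, where the rates $(0,1)$ are compatible. Our proof does not need the requirement.

**Corollary 3.4.** *Let $\ell(q,y)=-\log q(y)$, and suppose every primary report has full support. Then all conclusions of Theorem 3.3 hold.*

## 4 Discussion

**Limitations.** The passage to the limit cannot be removed, because strict properness alone does not imply the theorem. Appendix B gives a bounded strictly proper loss for which the predictors of Example 1.1 admit no strictly improving transformation. We treat the main theorem only, and do not reprove the separate results of Kong et al. on imperfect references, elicitable properties or arbitrage.

**Future Work.** The proof works for any nonempty compact convex family of extensions whose posteriors lie in $K$. Several references, or bounds on class frequencies, can therefore be added as constraints. It would be useful to know which such constraints raise $\delta$ most in practice.

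## A Proofs of the Main Results

### A.1 Proof of Observation 3.2

The function $G$ is continuous because it is differentiable. Put $q_t=(1-t)q+tp$ and $\varphi(t)=G(q_t)$. Since $p-q_t=(1-t)(p-q)$, equation (1) gives $L(p,q_t)=-\varphi(t)-(1-t)\varphi'(t)$. This expression is continuous at $t=0$, since convexity gives, for $0<t\le\frac12$,
$$
\varphi'(0)\le\varphi'(t)\le\frac{\varphi(2t)-\varphi(t)}{t},
$$
and the right side tends to $\varphi'(0)$. ∎

### A.2 Proof of Theorem 3.3

Conditioning on $Q_1$, we have for every $P\in\mathcal P$ and every transformation $h$
$$
\operatorname{Gain}(h;P)=\sum_{q\in\mathcal Q_1}\mu(q)\Big[L\big(\eta_P(q),q\big)-L\big(\eta_P(q),h(q)\big)\Big].\tag{3}
$$
Strict properness, applied to each term, yields
$$
\operatorname{Gain}(h;P)\le\operatorname{Gain}(\eta_P;P)=\Phi(\eta_P),\qquad\text{strictly unless }h=\eta_P.\tag{4}
$$

**Step 1: existence and tightness.** The set $\mathcal P$ is cut out of a simplex by linear equations, so it is compact and convex. It contains the law that draws the reports from $\mathcal D$ and then draws $Y\sim Q_0$. The function $P\mapsto\Phi(\eta_P)$ is continuous, since $D_\ell(p,q)=L(p,q)+G(p)$ is continuous in $p\in K$ for each $q\in\mathcal Q_1$. Hence the minimum in (2) is attained.

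Let $h^*=\eta_{P^*}$ be any minimizer, with $P^*\in\mathcal P$. By (4),
$$
\operatorname{Gain}(h;P^*)\le\operatorname{Gain}(h^*;P^*)=\delta\qquad\text{for every }h.\tag{5}
$$
This gives the equality in part 2.

**Step 2: mixing.** Fix $P\in\mathcal P$ and $0<t<1$. The mixture $P_t=(1-t)P^*+tP$ is admissible, and its posterior map is $h_t=(1-t)h^*+t\eta_P$. By (4) and the definition of $\delta$, we have $\operatorname{Gain}(h_t;P_t)=\Phi(h_t)\ge\delta$. Linearity and (5) then give
$$
\delta\;\le\;(1-t)\operatorname{Gain}(h_t;P^*)+t\operatorname{Gain}(h_t;P)\;\le\;(1-t)\,\delta+t\operatorname{Gain}(h_t;P).\tag{6}
$$
Thus $\operatorname{Gain}(h_t;P)\ge\delta$. As $t\downarrow0$, this gain tends to $\operatorname{Gain}(h^*;P)$, by Observation 3.2 applied to each term of (3). This proves part 1.

**Step 3: the two equivalences.**

- Suppose the predictors are not mutually calibrated. Then $\operatorname{id}\neq\eta_{P^*}$, so (4) gives $0=\operatorname{Gain}(\operatorname{id};P^*)<\delta$. By part 1, $h^*$ is strictly improving.
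- Suppose $\eta_P=\operatorname{id}$ for some $P\in\mathcal P$. Then $\delta=0$, because $\Phi\ge0=\Phi(\operatorname{id})$. By (4), every $h\neq\operatorname{id}$ has negative gain under $P$, while the identity has zero gain under every extension. So no transformation is strictly improving.

This proves parts 3 and 4. ∎

### A.3 Proof of Corollary 3.4

Both conclusions of Observation 3.2 hold with $K=\Delta(\mathcal Y)$. Indeed, Shannon entropy is continuous, and $L(p,q)=-\sum_{y:\,p(y)>0}p(y)\log q(y)$ is continuous in $q$ as a map into $[0,\infty]$. The primary reports have finite losses, so $\Phi$ is finite and all gains lie in $[-\infty,\infty)$. No expression $\infty-\infty$ can arise in (3)–(6), and the proof in Section A.2 applies unchanged. ∎

## B Strict Properness Alone Is Not Enough

Take the predictors of Example 1.1. Their mean reports differ, so they are not mutually calibrated. Use the loss
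$$
\ell(q,y)=(q-y)^2+(0.1-y)\,\mathbb I(q>0.1).
$$
When the true rate is $p$, the second term has expectation $(0.1-p)\,\mathbb I(q>0.1)$, which the report $q=p$ minimizes. The first term is strictly proper, so $\ell$ is too.

Let $h$ send $0.1$ to $a$ and $0.7$ to $b$, and let $P_x$ be the admissible extension with rates $(x,1-x)$. By (3),
$$
\begin{aligned}
2\operatorname{Gain}(h;P_x)={}&(x-0.1)^2+(x-0.3)^2-(x-a)^2-(1-x-b)^2\\
&+(x-0.1)\,\mathbb I(a>0.1)+(x-0.9)\,\mathbb I(b\le0.1).
\end{aligned}
$$

- If $a>0.1$, the right side at $x=0$ is at most $-a^2<0$.
- If $a\le0.1$, the right side at $x=0.3$ is at most $0.04-(0.3-a)^2-(0.7-b)^2$. This is negative unless $(a,b)=(0.1,0.7)$.

Every transformation other than the identity therefore raises the loss under some admissible extension, so none is strictly improving. ∎
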